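# What a penny can change: sharp bounds on the accuracy of continuous first-price auction theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even a tiny bid increment can destroy the textbook equilibrium of a first-price auction. We determine how far the equilibria that replace it can stray. Bidders are risk neutral, never bid above their values, and have i.i.d. private values of at most $N$ increments. If ties are broken fairly, then in every equilibrium, including mixed and asymmetric ones, interim payoffs, revenue and welfare are within $O(\log N)$ increments of their textbook levels. If tied bidders lose, interim payoffs and the expected highest bid are within $O(\sqrt N)$ increments. Neither bound depends on the distribution or the number of bidders. Both rates are attained for payoffs and prices, the first with two bidders and the second with order $\sqrt N$ bidders. Purity is far less robust. Fix the number of bidders and a distribution $F$ on $[0,1]$ with a positive continuous density. Pure equilibria can then exist on arbitrarily fine common grids of values and bids only if $F(v)=v^a$ with $a$ rational.

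**Keywords:** First-Price Auctions, Bid Increments, Tie-Breaking, Revenue Equivalence

**JEL Codes:** C72, D44

## 1. Introduction

A seller who accepts bids in whole pennies is not running the auction described in textbooks. Rasooly and Gavidia-Calderon (2020) show that the difference can matter however small the penny is. With discrete values and bids, symmetric pure equilibria may disappear and asymmetric ones may appear. This leaves the seller with a practical question: if she uses the continuous theory anyway, by how many pennies can she be wrong?

The literature gives only partial answers. Chwe (1989) and Cai et al. (2010) study the convergence of symmetric equilibria as the increment shrinks. Athey (2001) obtains equilibria of continuous auctions as limits of equilibria with finitely many bids. Ahunbay and Bichler (2025) describe the comparison between discrete and continuous equilibria as an open problem. Their own convergence theorem for the first-price auction concerns coarse correlated equilibria supported on symmetric profiles, and requires a strongly concave distribution. Bürgermeister et al. (2026) give numerical evidence of convergence for other distributions. To our knowledge, no earlier result gives a sharp rate covering all equilibria, distributions and numbers of bidders.

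In this paper, we find that rate for the standard model with i.i.d. private values, risk neutrality and no overbidding. Let the highest possible value be $N$ increments. Under fair tie-breaking, the worst-case error in interim payoffs, in revenue and in the distribution of the price is of order $\log N$ increments. The constant in the upper bound is absolute. The distribution may have atoms and gaps, and the number of bidders may be much larger than $N$.

One might hope to prove this by viewing a discrete equilibrium as an approximate equilibrium of the continuous game. However, an ex ante regret of one increment is compatible with a revenue shortfall of order $\sqrt N$, even when values are known (Chemla, 2026). We therefore work with exact incentives. Our starting point is the comparison of two bidders' payoffs at points where their bids cross, which Chawla and Hartline (2013) use to rule out asymmetric equilibria in continuous auctions (see also Maskin and Riley, 2003). The main new step is a counting argument showing that fair tie-breaking forces approximate symmetry at a precision that improves with the number of bidders.

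We then turn to the second rule studied by Rasooly and Gavidia-Calderon, under which tied bidders lose. This rule is convenient in analysis and in computation (Heymann, 2026), and it seems innocuous on a fine grid. Nevertheless, its worst-case error is of order $\sqrt N$. The lower bound comes from a pure asymmetric equilibrium with many bidders, in which positive bids almost never tie.

Finally, we use these bounds to revisit the existence of pure equilibria. The uniform distribution, on which Rasooly and Gavidia-Calderon concentrate, turns out to be unusually favourable. Among distributions with a positive continuous density, all but a countable family lose every pure equilibrium once values and bids lie on a sufficiently fine common grid.

Section 2 sets out the model, and Section 3 gives results that hold under both rules. Sections 4 and 5 obtain the two sharp rates. Section 6 treats pure equilibria, and Section 7 concludes. Proofs are in the appendix.

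## 2. The model

There are $n\ge2$ risk-neutral bidders and one object. We measure money in increments, so bids are non-negative integers. Private values are drawn independently from a distribution $F$ on $[0,N]$, where $N\ge2$. Values may be integers, but our upper bounds do not require this.

The highest bidder wins and pays her bid. Following the terminology of Rasooly and Gavidia-Calderon, in the *model with ties* the winner is drawn uniformly from the highest bidders. In the *model without ties*, nobody wins unless the highest bid is unique. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed and asymmetric, in which nobody bids above her value.

Fix an equilibrium. Let $G_i(k)$ be the probability that $i$ bids at most $k$, and put $Q_i(k)=\prod_{j\ne i}G_j(k)$. We say that $i$ *uses* $k$ if $G_i(k)>G_i(k-1)$. Her probability of winning with $k$ is $x_i(k)=Q_i(k-1)$ in the model without ties. In the model with ties, it is

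$$x_i(k)=\int_0^1\prod_{j\ne i}\big[(1-z)G_j(k-1)+zG_j(k)\big]\,dz, \tag{1}$$

as one sees by giving each bidder an independent uniform tie-breaking number. In both models, $Q_i(k-1)\le x_i(k)\le Q_i(k)$.

Her interim payoff is $u_i(v)=\max_k\,(v-k)x_i(k)$, which we define for all real $v\ge0$. It is non-negative, non-decreasing, convex and piecewise linear. When $u_i(v)>0$, let $k_i(v)$ be her largest optimal bid. Write $\overline u=\max_i u_i$ and $\underline u=\min_i u_i$.

For the continuous benchmark, let $\Phi=F^{n-1}$ and $V(q)=\min\{v:F(v)\ge q\}$. The textbook interim payoff, and the textbook bid at quantile $q\in(0,1]$, are

$$u^*(v)=\int_0^v\Phi(w)\,dw,\qquad \beta(q)=V(q)-\frac{u^*(V(q))}{q^{n-1}}.$$

(At an atom, a bidder randomises uniformly over the corresponding quantiles.) The textbook allocation is efficient, and textbook revenue is the expected second-highest value.

Put $\varepsilon(v)=\max_i|u_i(v)-u^*(v)|$. The *payoff error* of the equilibrium is the maximum of $\varepsilon$ on $[0,N]$. The *price error* is the Wasserstein-1 distance between the distribution of the highest bid and its textbook counterpart, that is, the least expected absolute difference over all couplings. In the model with ties, it bounds the error in expected revenue. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

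## 3. The first-price auction

The results of this section hold under both rules. The first records the usual sorting of types.

**Lemma 1 (Monotonicity).** *Suppose that $u_i(v)>0$. A bid that is optimal for $i$ at $v$ is weakly above her optimal bids at lower values and weakly below those at higher values. Hence*

$$G_i(k_i(v)-1)\le F(v)\le G_i(k_i(v)).$$

*Moreover, if $v=V(q)$ and $G_i(k-1)<q\le G_i(k)$, then $k$ is optimal for $i$ at $v$.*

Although two bidders with the same value may bid very differently, they earn almost the same.

**Lemma 2 (Equal treatment).** *For all $i$, $j$ and $v$, we have $|u_i(v)-u_j(v)|\le1$. Moreover, suppose that $u_i(v)>0$ and that $u_j(v)\ge u_i(v)-z$ for some $z\ge x_i(k_i(v))$. Then $u_j\ge u_i-z$ on $[0,v]$.*

To see why, note that $u_j/u_i$ can rise with the value only while $j$ bids more than $i$. At such a value, $j$ could bid one increment above $i$ and win at least as often as $i$ does. So $j$ can catch up only when she is already close. She must eventually catch up, because the ratio tends to one as $v\to\infty$.

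In the continuous theory, the slope of the interim payoff is $\Phi$. The following is our substitute.

**Lemma 3 (Envelope inequalities).** *For $w\ge v\ge0$,*

$$\overline u(w)-\overline u(v)\ge(w-v-2)\,\Phi(v). \tag{2}$$

*For $0\le w\le v$ with $\underline u(v)\ge8$,*

$$\underline u(v)-\underline u(w)\le(v-w+17)\,\Phi(v). \tag{3}$$

Bounds on payoffs also control prices.

**Lemma 4 (Prices).** *Let $I=n\int_0^1\min\{Nq^{n-1},\varepsilon(V(q))\}\,dq$. The price error is at most $2+3I$. In the model with ties, expected welfare is within $1+2I$ of the expected highest value.*

Together, these lemmas give a first answer to the seller's question.

**Proposition 1.** *In every equilibrium of either model, $\varepsilon(v)\le C(1+\Phi(v)\sqrt N)$ on $[0,N]$. The payoff and price errors are at most $C\sqrt N$.*

## 4. Fair tie-breaking

To improve on the square root, we divide the values into *rounds*. Start from any $v_0$ with $\underline u(v_0)\ge2000$, and define

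$$K_t=\max_i k_i(v_t),\qquad v_{t+1}=\min\{v\ge v_t:k_i(v)>K_t\text{ for all }i\}.$$

If the last set is empty, put $v_{t+1}=\infty$ and stop. Round $t$ is the interval $[v_t,v_{t+1})$. It ends when every bidder has passed the bid that was highest at its start.

Let $d_t$ be the infimum of the margin $w-k$ over all $w\ge v_t$ and all bids $k$ that are optimal for some bidder at $w$. Margins are at least as large as payoffs, so $d_t\ge\underline u(v_t)$.

**Lemma 5 (Near symmetry).** *In the model with ties, let $v$ lie in round $\tau\ge5$. For every $i$, both $x_i(k_i(v))$ and $x_i(K_\tau)$ are within a factor $\exp(560/d_{\tau-5})$ of $\Phi(v)$.*

The important feature is that $n$ does not appear. Under fair tie-breaking, a rival who matches a heavily used bid collects a share of it. We use this to show that a sufficiently heavy bid by one bidder requires comparably heavy bids by all the others. Incentives cap the total weight on any one bid, so those bids would have to be spread out. But spreading them out forces their weights to grow geometrically, which leaves room for only a few bidders.

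We next add up the errors over rounds. Put $A=\underline u-u^*$ and $B=u^*-\overline u$, so that $\varepsilon\le1+\max\{A,B\}$ by Lemma 2. Let $\lambda(v)=\log\max\{\underline u(v),2000\}$.

**Lemma 6 (Accumulation).** *In the model with ties, let $0\le z\le z'\le N$ and suppose that $\Phi\le X$ on $[z,z')$, where $0<X\le1$. Then $A(z')-A(z)$ and $B(z')-B(z)$ are at most*

$$C\left(1+X\log N+\frac{\lambda(z')-\lambda(z)}{\log(1+1/X)}\right).$$

Taking $X=1$ bounds the payoff error. Smaller choices of $X$ show that errors accumulate slowly among types who rarely win. This is what keeps the number of bidders out of the revenue bound.

**Theorem 1.** *Consider the model with ties.*

1. *For every $n$, every $F$ on $[0,N]$ and every equilibrium, the payoff error, the price error, the error in expected revenue and the loss in expected welfare are at most $C\log N$.*
2. *For all large $N$, each of the payoff, price and revenue errors can be at least $c\log N$. This happens in symmetric pure equilibria with two bidders and integer values.*

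In money terms, with increment $\delta$ and values at most $\bar v\ge2\delta$, revenue equivalence thus holds to within $C\delta\log(\bar v/\delta)$ in every equilibrium.

For the lower bound, we construct two distributions that generate the same equilibrium bids but different textbook predictions. The textbook must then be inaccurate for at least one of them. This reverses the familiar exercise of bounding values from observed bids (e.g., McAdams, 2008).

## 5. Asymmetric equilibria without ties

When tied bidders lose, Proposition 1 cannot be improved.

**Theorem 2.** *In the model without ties, the payoff and price errors are at most $C\sqrt N$ for every $n$, every $F$ on $[0,N]$ and every equilibrium. For all large $N$, each can be at least $c\sqrt N$. This happens in pure equilibria with integer values and a number of bidders of order $\sqrt N$.*

The bidders in our example share out the grid. Every positive bid that is used belongs to one or two of them, and each bidder's own bids are about $\sqrt N$ apart. Half of the bidders separate adjacent values, while the others pool values in pairs. The groups are interleaved so that their indifference points leave common gaps, whose width is of order $\sqrt N$. Values can be moved within these gaps without changing anybody's bid.

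The error does not come from unsold objects: ties cost the seller less than one increment in this example. It comes from the pattern of bidding that the threat of a tie sustains.

## 6. Pure equilibria

Since our bounds cover every equilibrium, they tell us what a pure equilibrium on a fine grid would have to look like. This yields a strong necessary condition.

**Theorem 3.** *Fix $n$, either tie-breaking rule, and a distribution $F$ on $[0,1]$ with a density $f$ that is positive and continuous on $(0,1)$. For each integer $N$, let values be distributed as $\lfloor Nv\rfloor$, where $v\sim F$. If a pure equilibrium, symmetric or otherwise, exists for infinitely many $N$, then $F(v)=v^a$ for some rational $a>0$.*

In a pure equilibrium, raising one's bid overtakes a whole number of rival types. We show that this forces the slope of the textbook bidding function to be rational at every value. Being continuous, the slope must then be constant.

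The exception cannot be dropped, since pure equilibria exist with two bidders, uniform values and no ties (Rasooly and Gavidia-Calderon, 2020, Proposition 2). We do not claim that every rational exponent admits them.

## 7. Concluding remarks

Our results distinguish the form of equilibrium from its consequences. Outside a countable family of smooth distributions, the continuous theory is wrong to predict pure strategies on a fine common grid. Yet with fair tie-breaking, it predicts payoffs and prices to within a logarithmic number of increments, whichever equilibrium is played. Replacing fair tie-breaking by the simpler rule can forfeit much of this accuracy when there are many bidders.

These are worst-case rates. Our constants are large, so the bounds do not certify any particular laboratory design. The distributions in the lower bounds also leave many grid points without probability. Finally, we have not treated all-pay auctions or bidders with different distributions.

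## Appendix: Proofs

We first record some inequalities. Since a bidder can bid $k+1$ or $0$,

$$u_j(v)\ge(v-k-1)Q_j(k). \tag{4}$$

Also, $G_j(k)\le G_i(k)$ implies $Q_j(k)\ge Q_i(k)$.

Next, let $k$ be optimal for $i$ at $v$, with $d=v-k>4$. The integrand in (1) is convex in $z$, so with ties $x_i(k)\le[Q_i(k-1)+Q_i(k+1)]/2$. Comparing $k$ with $k+2$ gives $(d-2)Q_i(k+1)\le d\,x_i(k)$. Hence, with ties,

$$Q_i(k-1)\ge(1-4/d)\,Q_i(k+1). \tag{5}$$

In both models, therefore,

$$Q_i(k-1)\ge(1-4/d)\,x_i(k). \tag{6}$$

**Proof of Lemma 1.** Let $k$ be optimal at $w$ and $l$ at $w'>w$, where $u_i(w')>0$. Adding the incentive constraints gives $x_i(l)\ge x_i(k)$. If $k>l$, then $x_i(k)=x_i(l)>0$, so $l$ is strictly better than $k$ at $w$. This contradiction proves monotonicity, and the displayed inequalities follow.

In the last claim, $k$ is used and so is optimal at some value. Suppose it is not optimal at $v=V(q)$. If it is optimal at a higher value, then $k>k_i(v)$, so $G_i(k-1)\ge F(v)\ge q$. If it is optimal at a lower value, then $k<k_i(w)$ for $w$ just below $v$, so $G_i(k)\le F(w)<q$. Both contradict the hypothesis. ∎

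**Proof of Lemma 2.** Take $w<v$ with $u_i(w)>0$. Let $r=u_j/u_i$, and let $y$ be the largest minimiser of $r$ on $[w,v]$.

Suppose that $y<v$. For $y'$ just above $y$, both payoffs are positive, the optimal bids $k_i$ and $k_j$ are constant, and $r(y')$ is proportional to $(y'-k_j)/(y'-k_i)$. Since $r(y')>r(y)$, we must have $k_i<k_j$. Lemma 1 gives $G_j(k_i)\le F(y')\le G_i(k_i)$, so $Q_j(k_i)\ge x_i(k_i)$. By (4), $u_j(y')\ge u_i(y')-x_i(k_i)$.

Letting $y'\downarrow y$, and allowing for the case $y=v$, we obtain

$$r(w)\ge\min\left\{r(v),\ 1-\frac{x_i(k_i(v))}{u_i(w)}\right\}.$$

The second claim follows because $r(v)\ge1-z/u_i(w)$. For the first, let $v\to\infty$. All payoffs lie in $[v-N-1,v]$, so $r(v)\to1$ and $u_j(w)\ge u_i(w)-1$. Both inequalities are trivial when $u_i(w)=0$. ∎

**Proof of Lemma 3.** For (2), we may assume that $w\ge v+2$. Put $k_j=k_j(v)$ if $u_j(v)>0$, and $k_j=\lfloor v\rfloor$ otherwise. In either case, $G_j(k_j)\ge F(v)$ and $(v-k_j)Q_j(k_j)\ge u_j(v)$.

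Let $i$ have the highest payoff at $v$. Among $i$ and the bidders $l$ with $G_l(k_i)<F(v)$, choose $j$ with the largest $k_j$. Then $G_l(k_j)\ge F(v)$ for all $l$, so $Q:=Q_j(k_j)\ge\Phi(v)$. Moreover, $Q_i(k_i)\le Q_j(k_i)\le Q$, so (4) at $k_i$ gives $u_j(v)\ge\overline u(v)-Q$. Applying (4) again,

$$u_j(w)\ge(w-k_j-1)Q\ge u_j(v)+(w-v-1)Q\ge\overline u(v)+(w-v-2)Q.$$

For (3), let $i$ have the lowest bid $k=k_i(v)$. Put $d=v-k\ge8$ and $Q=Q_i(k-1)\le\Phi(v)$. By (6), $x_i(k)\le2Q$ and $u_i(v)\le(d+8)Q$. For $j\ne i$, we have $G_i(k)\ge F(v)\ge G_j(k-1)$, so $Q_j(k)\ge Q$. Thus $u_j(v)\ge(d-1)Q\ge u_i(v)-9Q$. Lemma 2 and (4) now give

$$\underline u(w)\ge u_i(w)-9Q\ge(w-k-9)Q\ge u_i(v)-(v-w+17)Q.\qquad∎$$

**Proof of Lemma 4.** Let $q$ have distribution function $q^n$, and let $\kappa(q)$ be the least $k$ with $\prod_iG_i(k)\ge q^n$. The highest bid is distributed as $\kappa(q)$, and its textbook counterpart as $\beta(q)$.

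The bidder with the smallest $G_i(\kappa)$ has $Q_i(\kappa)\ge q^{n-1}$. By (4), $\overline u(V(q))\ge(V(q)-\kappa-1)q^{n-1}$. Hence $\beta-\kappa\le1+\varepsilon(V(q))/q^{n-1}$. Since also $\beta-\kappa\le N$, we get $\mathbb E(\beta-\kappa)^+\le1+I$.

Next, $u^*(V(q))\le Nq^{n-1}$, so total expected bidder surplus falls short of its textbook level by at most $I$. The highest bid plus realised bidder surplus never exceeds the highest value, with equality in the textbook equilibrium. Thus $\mathbb E(\kappa-\beta)\le I$, and

$$\mathbb E|\kappa-\beta|=\mathbb E(\kappa-\beta)+2\,\mathbb E(\beta-\kappa)^+\le2+3I.$$

With ties, welfare equals the highest bid plus bidder surplus, which gives the last claim. ∎

**Proof of Proposition 1.** Set $u^*=0$ at negative arguments, and let $h>0$. By (2), $(h-2)\Phi(y)\le\overline u(y+h)-\overline u(y)$. Integrating over $0\le y\le v-h$ gives

$$(h-2)\,u^*(v-h)\le h\,\overline u(v). \tag{7}$$

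Therefore $u^*(v)\le\overline u(v)+(h+2N/h)\Phi(v)$.

In the other direction, step down from $v$ in steps of length $h$, truncated at zero, until $\underline u<8$. Applying (3) to each step,

$$\underline u(v)\le8+(h+17)\sum_{0\le r\le v/h}\Phi(v-rh)\le8+(h+17)\left(\Phi(v)+\frac{u^*(v)}h\right).$$

Take $h=\sqrt N$. Lemma 2 and $u^*(v)\le N\Phi(v)$ give the bound on $\varepsilon(v)$. Since $\varepsilon$ is continuous and $F<q$ below $V(q)$, we also have

$$\varepsilon(V(q))\le C(1+q^{n-1}\sqrt N). \tag{8}$$

Finally, splitting the integral at $q=N^{-1/(n-1)}$ shows that $n\int_0^1\min\{Nq^{n-1},1\}\,dq\le1+2\log N$. So $I\le C\sqrt N$, and Lemma 4 applies. ∎

**Proof of Lemma 5.** Put $t=\tau-5$ and $\eta=10/d_t$.

*Step 1. Weights and incentives.* By Lemma 1, for every bidder $j$ and every $s<\tau$,

$$F(v_s)\le G_j(K_s)\le F(v_{s+1}). \tag{9}$$

Every $G_j(K_0)$ is positive, because all bidders have positive payoffs at $v_0$. Write $g_j=\log G_j$. For $k>K_0$, call $(g_j(k-1),g_j(k)]$ the *interval* of $j$ at $k$, and call its length $m_j(k)$ her *weight* on $k$. If $y$ lies in this interval, then $k$ is optimal for $j$ at $V(e^y)$. By (9), this value exceeds $v_s$ whenever $k>K_s$.

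We claim that

$$\sum_jm_j(k)\le\eta\qquad\text{for }k>K_{t+1}. \tag{10}$$

Suppose that $i$ uses $k$. Some rival uses $k-1$ or $k$, since otherwise $i$ would lower her bid. Both bids exceed $K_t$, so the relevant margins are at least $d_t$. Applying (5) to $i$ bounds $\sum_{j\ne i}m_j(k)$ by $-\log(1-4/d_t)\le5/d_t$. Applying it to the rival gives the same bound on $m_i(k)$. This proves (10).

Let $P(k)$ be the integral in (1) with the product taken over all $n$ bidders, and put $\gamma_j(k)=\log(P(k)/x_j(k))$. The ratio $P(k)/x_j(k)$ is an average of $(1-z)G_j(k-1)+zG_j(k)$ under a non-decreasing density in $z$. It is therefore at least the arithmetic mean of the endpoints, and hence at least their geometric mean. Thus

$$g_j(k-1)+\tfrac12m_j(k)\le\gamma_j(k)\le g_j(k). \tag{11}$$

For $w\ge v_0$ and $K_0<k<w$, put $\theta_w(k)=\log((w-k)P(k))$. The definition of $u_j$ says that

$$\theta_w(k)\le\gamma_j(k)+\log u_j(w),\quad\text{with equality if }k\text{ is optimal for }j\text{ at }w. \tag{12}$$

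Finally, let $S=\log(\overline u/\underline u)$.

*Step 2. A counting bound.* Fix a bid $k$, a number $y$ and $\mu>0$. Consider the bidders whose last used bid below $k$ exceeds $K_{t+1}$, has weight at least $\mu$, and has $y$ in its interval. We show that there are at most $3\eta/\mu$ of them.

Let their distinct last bids be $l_1<\dots<l_r$. Each such bidder's last bid is optimal for her at $w=V(e^y)$. Among those whose last bid is $l_s$, choose one with the smallest weight, $\mu_s$. Applying (11) and (12) to the bidder chosen at $l_{s+1}$ gives

$$\theta_w(l_{s+1})-\theta_w(l_s)\ge\mu_{s+1}/2.$$

The bidder chosen at $l_s$ uses no bid in $(l_s,l_r]$, so the same inequalities give

$$\theta_w(l_r)-\theta_w(l_s)\le\mu_s/2.$$

Hence $\mu_s\ge\mu_{s+1}+\dots+\mu_r$. Read backwards, the weights are thus at least $\mu,\mu,2\mu,4\mu,\dots$. By (10), the number of bidders is at most $\sum_s\eta/\mu_s\le3\eta/\mu$.

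*Step 3. One heavy bid requires many.* Let $k>K_{t+2}$, and let $i$ have the interval $(a,a+m]$ at $k$, with $m>0$. Suppose that

- (a) $\gamma_j(k)\ge a+m/4$ for all $j$, and
- (b) $S(V(e^y))\le m/2$ whenever $a+m<y\le0$.

We show that $m\le16\eta/n$.

By (10), at most $4\eta/m$ bidders have $m_j(k)\ge m/4$. Take any other bidder $j$ and put $y=g_j(k-1)$. By (a) and (11), $y>a$. By (9), $a\ge g_j(K_{t+1})$, so her last used bid $l<k$ exceeds $K_{t+1}$. Its interval ends at $y$, and it is optimal for her at $w=V(e^y)$.

First case: $y\le a+m$. Then $k$ is optimal for $i$ at $w$, and

$$m/2\le\gamma_i(k)-\gamma_i(l)\le\theta_w(k)-\theta_w(l)\le\gamma_j(k)-\gamma_j(l)\le m_j(k)+m_j(l)/2.$$

So $m_j(l)>m/2$, and her interval at $l$ contains $a$ or $a+m/2$.

Second case: $y>a+m$. By (11), (12) and (b),

$$y-m_j(l)/2\le\gamma_j(l)\le\gamma_i(l)+S(w)\le a+m/2.$$

So $m_j(l)\ge2(y-a)-m>y-a>m$, and her interval at $l$ contains $a$.

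Now apply Step 2 at the points $a$ and $a+m/2$, with $\mu=m/2$. This gives $n\le4\eta/m+12\eta/m$, as required.

*Step 4. Payoff ratios and weights are small.* Let $S^*$ be the supremum of $S$ on $[v_{t+3},\infty)$. We show that $S^*\le8\eta/n$, and may assume that $S^*>0$. Since $S$ is continuous and tends to zero, it has a largest maximiser $w$.

Let $i$ have the highest payoff at $w$ and $j$ the lowest. The ratio $u_i/u_j$ falls to the right of $w$, so $k:=k_i(w)<k_j(w)$. Thus $G_j(k)\le F(w)\le G_i(k)$, and

$$S^*\le\gamma_j(k)-\gamma_i(k)\le g_i(k)-\gamma_i(k)\le m_i(k)/2.$$

Condition (b) follows, since it concerns only values above $w$. Condition (a) follows from (11) and (12), since $i$ has the highest payoff. As $k>K_{t+2}$, Step 3 yields $S^*\le8\eta/n$.

Next, suppose that $m=m_i(k)>32\eta/n$ for some $i$ and some $k>K_{t+3}$. Then $S^*<m/4$, which gives (b). Also $\gamma_j(k)\ge\gamma_i(k)-S^*$ for all $j$, which gives (a). This contradicts Step 3. So all weights above $K_{t+3}$ are at most $32\eta/n$.

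*Step 5. Conclusion.* Suppose that $k\ge K_{t+4}$ and $g_j(k)>g_i(k)$. By (9), the last bid $l\le k$ used by $j$ exceeds $K_{t+3}$. Therefore

$$g_j(k)=g_j(l)\le\gamma_j(l)+16\eta/n\le\gamma_i(l)+24\eta/n\le g_i(k)+24\eta/n.$$

For $k>K_{t+4}$, the $2n$ numbers $g_j(k-1)$ and $g_j(k)$ consequently lie in one interval of length $56\eta/n$. This interval contains $\log F(v)$ if $k=k_i(v)$, by Lemma 1. It also does so if $k=K_\tau$, since $\min_jk_j(v)\le K_\tau\le\max_jk_j(v)$. Both choices of $k$ exceed $K_{t+4}$. Since $Q_i(k-1)\le x_i(k)\le Q_i(k)$, we conclude that $|\log x_i(k)-\log\Phi(v)|\le56\eta$. ∎

**Proof of Lemma 6.** Taking $h=4$ in (7) gives $u^*\le2\overline u+4$. So $|A|,|B|\le C$ wherever $\underline u\le2000$. We may thus assume that $\underline u(z)\ge2000$, and start the rounds at $v_0=z$.

*Step 1. Payoffs are almost linear within a round.* Let $a=v_t<z'$ and $b=\min\{v_{t+1},z'\}$. Put $s=\max_ix_i(K_t)$ and $\ell(w)=(w-K_t)s$. Clearly $\ell\le\overline u$. Since $K_t$ is optimal for somebody at $a$, Lemma 2 gives $\overline u(a)\le\ell(a)+1$. Some bidder $j$ has $k_j\le K_t$ throughout $[a,b)$, so her payoff has slope at most $s$ there. Hence $\overline u\le u_j+1\le\ell+2$ on $[a,b]$. Both $\overline u$ and $\underline u$ are therefore within $2$ of $\ell$.

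*Step 2. The error in one round.* Suppose that $\Phi$ and the slopes of all the $u_i$ are within $\sigma>0$ of $s$ on $[a,b)$. Put $Y=b-a$ and $E=\sigma Y$. We claim that $A$ and $B$ rise over $[a,b]$ by at most $C\psi(E)$, where

$$\psi(E)=\min\{E,1\}+X\log(1+E).$$

They plainly rise by at most $2E$, so assume that $E>1$. Let $D(y)=(\underline u-\ell)(a+y)$. Applying (3) at $a+y$ and $a+y/2$ gives

$$\Phi(a+y)-s\ge\frac{2\,[D(y)-D(y/2)]}{y}-\frac{34X}{y}.$$

Integrate over $[1/\sigma,Y]$. The first term on the right contributes

$$2\int_{Y/2}^{Y}D(y)\frac{dy}y-2\int_{1/(2\sigma)}^{1/\sigma}D(y)\frac{dy}y\ge-8\log2.$$

The second contributes $-34X\log E$. The integral of $\Phi(a+y)-s$ over $[0,1/\sigma]$ is at least $-1$. Since $\underline u(b)-\underline u(a)\le sY+4$, the claim for $A$ follows.

For $B$, instead put $D(y)=(\overline u-\ell)(b-y)$. Applying (2) at $b-y$ and $b-y/2$ gives

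$$\Phi(b-y)-s\le\frac{2\,[D(y/2)-D(y)]}{y}+\frac{4X}{y},$$

and the same integration completes the claim.

*Step 3. Summation.* In each of the first ten rounds, take $\sigma=1$. Then $E\le N$, so these rounds contribute at most $C(1+X\log N)$.

Let $t\ge10$ and $\Delta=\underline u(b)-\underline u(a)$. By Lemma 5, $\Phi$ and all the slopes are within a factor $\exp(1120/d_{t-5})<2$ of $s$. So $sY\le2\Delta$, and we can choose $\sigma$ with $E\le C\Delta/d_{t-5}$.

Lemma 5 also shows that optimal bids at values in $[v_{t-5},z')$ win with probability at most $2X$. Their margins are thus at least $\underline u(v_{t-5})/(2X)$. Margins at higher values are at least $\underline u(z')$. Writing $\Lambda=\Delta/\underline u(v_{t-5})$, we obtain

$$E\le C\big(X\Lambda+\Delta/\underline u(z')\big).$$

Concavity of the logarithm gives $\min\{X\Lambda,1\}\le\log(1+\Lambda)/\log(1+1/X)$ and $X\le1/\log(1+1/X)$. Since $\psi$ is increasing and concave with $\psi(0)=0$, it follows that

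$$\psi(E)\le C\left(\frac{\log(1+\Lambda)}{\log(1+1/X)}+\frac{\Delta}{\underline u(z')}\right).$$

Over all rounds, the terms $\Delta/\underline u(z')$ sum to at most one. Since $1+\Lambda\le\underline u(b)/\underline u(v_{t-5})$, the terms $\log(1+\Lambda)$ sum to at most $6(\lambda(z')-\lambda(z))$. ∎

**Proof of Theorem 1.** *Upper bounds.* Lemma 6 with $z=0$ and $X=1$ bounds the payoff error. By Lemma 4, it remains to show that $I\le C\log N$.

For $r\ge0$, put $X_r=e^{1-2^r}$, $q_r=X_r^{1/(n-1)}$ and $z_r=V(q_r)$. Then $n(1-q_r)\le2^{r+1}$, and $\Phi\le X_r$ below $z_r$. Let $J$ be the least index with $X_J\le1/N$, so that $2^J\le2+2\log N$. Quantiles below $q_J$ contribute at most $Nq_J^n\le1$ to $I$. By (8), $\varepsilon(z_J)\le C$.

For $q\in(q_{j+1},q_j]$ with $j<J$, repeated use of Lemma 6 gives

$$\varepsilon(V(q))\le C+C\sum_{r=j}^{J-1}\Big(1+X_r\log N+2^{-r}\big[\lambda(z_r)-\lambda(z_{r+1})\big]\Big).$$

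The term indexed by $r$ appears only when $q>q_{r+1}$. Hence

$$I\le C\,2^J+C\sum_{r<J}\Big(2^r+2^rX_r\log N+\lambda(z_r)-\lambda(z_{r+1})\Big)\le C\log N.$$

*Lower bounds.* Let $n=2$, $K=\lfloor\log_2N\rfloor-4$ and $M=K+2^{K+1}+1$. Suppose that each bidder bids $k\in\{0,\dots,M\}$ with probability $p_k=2^{-\min\{k,K\}-2}$. These probabilities sum to one. Put $p_{M+1}=0$.

The differences $\Delta_k=x(k+1)-x(k)=(p_k+p_{k+1})/2$ are non-increasing. A bidder prefers $k+1$ to $k$ exactly when her value exceeds $\tau_k=k+x(k+1)/\Delta_k$, which is greater than $k+1$. Moreover,

$$\tau_k-\tau_{k-1}=2+x(k)\left(\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\right)\ge2.$$

For $1\le k<K$, this difference is at least $2+1/(6p_k)$, because $x(k)\ge1/4$. Also $\tau_M=M+2^{K+3}\le N$.

Place probability $p_0$ on the value zero and, for $1\le k\le M$, probability $p_k$ on any one integer in $[\tau_{k-1},\tau_k]$. Bidding $k$ at the $k$th of these values is a symmetric pure equilibrium. Compare two such distributions. They take respectively the smallest and the largest available integer for $1\le k<K$, and they agree otherwise. They produce the same bid distributions, and hence the same payoff functions and revenue.

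Their quantile functions are ordered and differ only on $[0,1/2]$, with an integrated difference of at least $(K-1)/6$. Textbook revenue is $\int_0^12(1-q)V(q)\,dq$. The textbook payoff at the common top value is that value minus $\int_0^1V(q)\,dq$. Each therefore differs by at least $(K-1)/6$ between the two distributions, and so is wrong by at least $(K-1)/12$ for one of them. The price error is at least the revenue error. ∎

**Proof of Theorem 2.** The upper bounds are in Proposition 1. For the lower bounds, let $L$ be the largest multiple of $8$ with $49L^2\le N$. Put $n=2L$, $d=24L^2$ and $R=24L-1$. Define the *position* of a real number $b$ as $(b-1)/L-1/4$.

*Step 1. Values.* The possible values are $0<w_0<\dots<w_R$, with

$$F(0)=e^{-(R+1)/(2d)},\qquad F(w_r)=e^{-(R-r)/(2d)}.$$

Fix $\alpha\in\{1/8,3/8\}$. The position of $w_r-d$ is $2$ for $r=0$, is $r+12+\alpha$ for $0<r<R$, and is $R+15$ for $r=R$. These values are integers, and $w_R\le49L^2$ for large $L$.

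*Step 2. Strategies.* There are $L$ *separating* bidders, $L/2$ *even* bidders and $L/2$ *odd* bidders. Everybody bids zero at value zero. The bids $1,\dots,d$ are assigned as follows, always in the same order within a group.

| Positions of bids | Group | Values | Bidders per bid |
|---|---|---|---|
| $[-1/4,\,0)$ | odd | $w_0$ | 2 |
| $[r,\,r+1/2)$, for $0\le r\le R$ | separating | $w_r$ | 2 |
| $[r+1/2,\,r+1)$, for $0\le r<R$ | parity of $r$ | $w_r$ and $w_{r+1}$ | 1 |
| $[R+1/2,\,R+3/4)$ | odd | $w_R$ | 2 |

A bid raises its user's $\log G_i$ by $\mu/d$, where $\mu=1/2$ if it serves one value and $\mu=1$ if it serves two. Each bid thus raises $\sum_i\log G_i$ by exactly $1/d$. It follows that $x_i(b)$ is proportional to $e^{b/d}/G_i(b-1)$ for $1\le b\le d+1$.

*Step 3. Comparisons among a bidder's own bids.* Append $d+1$ to her list of positive bids. Let $b<b'$ be consecutive entries, at positions $t<t'$. Let $\mu$ be the number attached to $b$, and put $\Delta=b'-b$. She prefers $b'$ exactly when her value exceeds

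$$\tau=\frac{b+b'}2+\frac\Delta2\coth\frac{\Delta-\mu}{2d}.$$

Since $1/z\le\coth z\le1/z+z/3$, the position of $\tau-d$ is at least

$$T=\frac{t+t'}2+\frac{24\mu}{t'-t},$$

and equals $T+O(1/L)$ if $t'-t\ge1$. We always have $t'-t\le9/4$. There are four cases, and $t'-t\ge1$ in the first three.

1. For an odd bidder moving from $w_0$ to $w_1$, we have $\mu=1/2$ and $t'-t\in[3/2,9/4]$. So $T\in[5,9]$.
2. For an odd bidder moving from $w_{R-1}$ to $w_R$, we have $\mu=1$, and the fixed order gives $t'-t\in[7/4,2]$. So $T\in[R+11.5,R+14]$.
3. For any other change of bid between $w_r$ and $w_{r+1}$, we have $t'-t=2\mu$ and $(t+t')/2\in[r+1/2,r+1)$. So $T\in[r+12.5,r+13]$.
4. If $b'=d+1$, then $(t+t')/2\ge R$ and $\mu/(t'-t)\ge2/3$. So $T\ge R+16$.

For large $L$, each threshold in the first three cases lies strictly between the two values concerned. The last threshold exceeds $w_R$. Her thresholds are therefore increasing, and each positive type prefers her assigned bid to every other entry in the list.

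*Step 4. Other deviations.* On $(b,b']$, the payoff from a bid $k$ at value $v$ is proportional to $(v-k)e^{k/d}$, which increases for $k\le v-d$. Since $t'-t\le9/4$, we have $T\ge t'$, and so $\tau-d\ge b'$. A bid strictly between $b$ and $b'$ is thus worse than $b'$ at every $v\ge\tau$. In particular, it is worse than $b$ at $\tau$, and hence at all lower values.

Positive bids below her first assigned bid are ruled out in the same way, since that bid has position below $1$ and $w_0-d$ has position $2$. Zero never wins, and bids above $d+1$ are worse than $d+1$. The profile is therefore an equilibrium for both choices of $\alpha$.

*Step 5. The error.* The two choices give identical bid distributions and payoff functions, but $w_1,\dots,w_{R-1}$ differ by $L/4$. As $L\to\infty$, the number of bidders with positive values converges to a Poisson variable with mean one. The probability that anybody draws $w_0$ or $w_R$ vanishes.

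Consequently, the expected second-highest values differ by $(1-2/e+o(1))L/4$. The textbook payoffs at $w_R$ differ by $(1-1/e+o(1))L/4$. Each of the price and payoff errors is thus at least $cL$ for one choice of $\alpha$, and $L$ is of order $\sqrt N$.

Finally, a tie at a positive bid has probability at most $d\cdot(2d)^{-2}$. Since no bid exceeds $d$, ties cost the seller at most $1/4$ in expectation. ∎

**Proof of Theorem 3.** Put $U(v)=\int_0^vF(w)^{n-1}dw$ and $b(v)=v-U(v)/F(v)^{n-1}$. On $(0,1)$,

$$b'(v)=\frac{(n-1)f(v)(v-b(v))}{F(v)}>0.$$

Consider pure equilibria along a sequence $N\to\infty$. By Proposition 1, $u_i(Nv)/N\to U(v)$ uniformly. These functions are convex and $U$ is continuously differentiable, so their one-sided slopes converge locally uniformly on $(0,1)$. Any optimal bid $k$ at $Nv$ therefore satisfies $x_i(k)\to F(v)^{n-1}$ and $k/N\to b(v)$, locally uniformly.

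Fix $v\in(0,1)$, and consider bids $k=Nb(v)+o(N)$. By Lemma 1 and strict monotonicity of $b$, we have $G_j(k)\to F(v)$. Any type submitting such a bid has value $Nv+o(N)$, probability $(f(v)+o(1))/N$, and a margin $d$ tending to infinity.

If $i$ uses such a bid $k$, then somebody uses one of $k-5,\dots,k-1$. Otherwise (6) shows that bidding $k-5$ would earn at least $(d+5)(1-4/d)x_i(k)>d\,x_i(k)$. Starting from a bid made at value $\lfloor Nv\rfloor$, we thus find $n+1$ used bids within a range of $5n$. Some bidder $i$ uses two of them, say $k<k'$. Her incentive constraints at these two bids give

$$x_i(k')-x_i(k)=(k'-k)\,\frac{F(v)^{n-1}+o(1)}{N(v-b(v))}.$$

Purity means that each rival assigns a whole number of types to each bid. Expanding the product in (1), or in $Q_i(k-1)$, gives

$$x_i(k')-x_i(k)=\frac{M}{2N}\big(F(v)^{n-2}f(v)+o(1)\big)$$

for some non-negative integer $M$ depending on $N$. Comparing the two expressions,

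$$\frac{M}{2(k'-k)}\to\frac{n-1}{b'(v)}.$$

The denominators on the left are at most $10n$, so the limit is rational.

Thus $b'$ is continuous and rational throughout $(0,1)$, and hence equals a rational constant $\rho$. Since $0<b(v)<v$, we have $b(v)=\rho v$ with $0<\rho<1$. The formula for $b'$ now gives $f(v)/F(v)=a/v$, where $a=\rho/[(n-1)(1-\rho)]$. As $F(1)=1$, it follows that $F(v)=v^a$. ∎
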